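# Latency vs precision in the long run: periodic optimal perception schedules under a generic thermal penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with several perception modes, each with its own latency and precision, must decide in which order to run them. We ask whether a periodic order is exactly optimal for the undiscounted long-run cost. The plant is linear, of any dimension, with a Kalman predictor and given gains. Schedules are open loop and range over a class, defined by finitely many forbidden patterns, on which the loop is uniformly stable and observable. We add to the usual cost an arbitrarily small penalty that is exponential in the processor temperature, and assume that the modes release distinct amounts of heat. For every such plant and all slow enough cooling rates, a single cycle is optimal unless the two thermal parameters lie in a closed set of dimension at most one. The cycle persists under small changes of the data, and finite-horizon optima depart from it a bounded number of times. Without the thermal term, we prove that the optimal mode frequencies are rational and locally constant for almost all mode penalties, and we give an example with no periodic optimum.

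## 1 Introduction

Accurate perception takes time, and a robot acts on old information while it waits. Aldana-López, Aragüés and Sagüés [1] modeled this compromise as a choice among finitely many perception modes. They constructed stabilizing schedules and optimized among them a cost that combines control error with resource usage. The problem is NP-hard, and their dynamic program is exponential in the horizon.

This leaves open what an optimal schedule looks like over a long mission. The most useful answer would be a fixed cycle, since a cycle can be stored in a table. However, every decision affects all later covariances, so there is no finite state space to force repetition. Indeed, periodicity can fail (Section 5.2).

In this work we show that an arbitrarily weak thermal effect restores it. Each job heats the processor, and jobs cost more when the processor is hot. For almost every slow thermal model, the long-run optimum is one cycle. No genericity is required of the plant, the gains, the latencies or the noise levels. We also prove that, without the thermal effect, the optimal proportions of the modes lock onto rational values for almost all penalties.

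### 1.1 Related work

For Kalman sensor scheduling, Zhao et al. [2] proved that periodic schedules approximate the optimal average cost. Bressaud and Quas [3] give rates for such approximations in an abstract setting. Exact descriptions are known in special cases, such as scalar discounted problems [4] and sampling with state feedback [5].

Hunt and Ott [6] conjectured that long-run optima are typically periodic. Contreras [7] proved this for generic Lipschitz costs. See [8] for symbolic systems and [9, 10] for measure-theoretic versions. These theorems concern typical elements of infinite-dimensional function spaces, which gives no information on a prescribed finite-parameter family. Here, one explicit two-parameter family works for every underlying cost with faster fading memory. To our knowledge this is new.

Rational locking is classical for convex repulsive interactions [11]. Our version needs no convexity.

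The proofs build on several known ideas:

- storage functions, called sub-actions in ergodic optimization [12];
- the exchange argument of Aubry–Mather theory [13], and its use to limit the complexity of optimizers [14, 15];
- extension graphs of words [16];
- invariant distributions of interval exchanges [17];
- exclusion of parameters by counting itineraries, as for piecewise contractions [18].

### 1.2 Notation

A word is a finite sequence of modes. The shift on two-sided sequences is $(\sigma\omega)_k=\omega_{k+1}$. A subshift is a nonempty closed shift-invariant set of sequences. Invariant measures are shift-invariant probability measures.

We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. For an invariant measure $\mu$, $\mathsf H_N(\mu)$ is the entropy of $N$ consecutive symbols, and $h(\mu)=\inf_N \mathsf H_N(\mu)/N=\lim_N \mathsf H_N(\mu)/N$. Given its entire past, or its entire future, a block of length $N$ has conditional entropy $Nh(\mu)$ [19].

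For $0<\eta<1$, $\mathcal H_\eta$ is the space of functions of $(\omega_k)_{k\le0}$ with finite norm
$$\|\varphi\|_\eta=\sup|\varphi|+\sup\{\eta^{-N}|\varphi(\omega)-\varphi(\omega')|:\ N\ge0,\ \omega=\omega'\text{ on }[-N,0]\}.$$
Dimension means Hausdorff dimension. The positive constants $K,c$ may change from line to line.

## 2 Problem statement

We use the model of [1]:
$$\mathrm dx=(Ax+Bu_k)\,\mathrm dt+\mathrm dw,\qquad t\in[\tau_k,\tau_{k+1}),\qquad \tau_0=0 .$$
Here $x(0)\in\mathbb R^n$ is Gaussian and $w$ is a Wiener process with incremental covariance $W_0$. Mode $p\in\{1,\dots,D\}$ has a latency $\Delta_p>0$, a noise covariance $\Sigma_p\succ0$, a gain $L_p$ and a penalty $r_p$.

Job $k$ runs in mode $p_k$. It delivers $y_k=Cx(\tau_k)+n_k$, with $n_k\sim\mathcal N(0,\Sigma_{p_k})$, at time $\tau_{k+1}=\tau_k+\Delta_{p_k}$. The initial state and all noises are independent. The control is $u_k=L_{p_k}\hat x_k$, where $\hat x_k=\mathbb E[x(\tau_k)\mid y_0,\dots,y_{k-1}]$. Put
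$$\Lambda_p(t)=e^{At}+\int_0^te^{At'}\mathrm dt'\,BL_p,\qquad \Lambda_p=\Lambda_p(\Delta_p).$$

Let $\mathcal S\neq\varnothing$ be the set of two-sided sequences that avoid a given list of words of length $m_0+1$. The list may be empty. A word is *allowed* if it occurs in $\mathcal S$. A *schedule* is the right half $(\omega_k)_{k\ge0}$ of an element of $\mathcal S$.

**Assumption 1.**

1. The pair $(A,W_0)$ is controllable.
2. For all allowed words $\alpha,\beta$ there is an allowed word of the form $\alpha\gamma\beta$.
3. For some $N_0$, every allowed word $p_0\cdots p_{N_0-1}$ satisfies $\|\Lambda_{p_{N_0-1}}\cdots\Lambda_{p_0}\|<1$ and $\bigcap_{k<N_0}\ker Ce^{A\tau_k}=\{0\}$.

Individual modes may be unstable, provided that $\mathcal S$ limits their use. Every schedule drives $\mathbb E x(t)$ to zero and keeps the second moments bounded (Appendix A). This is a stronger requirement than the stabilization of the mean in [1].

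The processor temperature after job $k$ is
$$z_k=e^{-a\Delta_{p_k}}z_{k-1}+b_{p_k},\qquad z_{-1}=0, \tag{1}$$
where $a>0$ is the cooling rate and $b_p$ is the heat released by mode $p$.

**Assumption 2.** The numbers $b_1,\dots,b_D$ are positive and pairwise distinct.

Given $Q\succeq0$, a weight $\kappa\ge0$ and a sensitivity $s>0$, define
$$J_T(p)=\mathbb E\int_0^Tx^\top Qx\,\mathrm dt+\sum_{k:\ \tau_k<T}\big(r_{p_k}+\kappa e^{sz_k}\big). \tag{2}$$
For $\kappa=0$, $J_T/T$ is the cost of [1] without its terminal term.

**Problem 1.** Minimize $\limsup_{T\to\infty}J_T(p)/T$ over all schedules.

Section 3 treats $\kappa>0$ and Section 4 treats $\kappa=0$. The proofs are in Appendix C.

## 3 Periodic optimal schedules

A *cycle* is a word $\gamma$ that is not a power of a shorter word and whose repetition $\gamma^\infty$ lies in $\mathcal S$. If $\gamma$ has length $m$, a sequence $p$ has a *defect* at $k$ when $p_{k-m}\cdots p_k$ does not occur in $\gamma^\infty$. Let $\mathrm{def}_T(p)$ count the defects with $k\ge m$ and $\tau_k<T$.

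**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix any $\kappa>0$. There are $a_0>0$ and a relatively closed set $E\subset(0,a_0)\times(0,\infty)$, of dimension at most one, with the following property. For every $(a,s)\in\big((0,a_0)\times(0,\infty)\big)\setminus E$ there are a cycle $\gamma$ and $c>0$ such that*
$$J_T(p)\ \ge\ J_T(\gamma^\infty)+c\,\mathrm{def}_T(p)-K \tag{3}$$
*for all schedules $p$ and all $T>0$. Only $K$ depends on the initial condition.*

*Moreover, (3) holds with the same $\gamma$ after any sufficiently small change of the matrices, latencies, penalties and thermal parameters.*

In particular, $E$ is nowhere dense and has zero area. One can take $a_0=\log(1/\rho)/\max_p\Delta_p$, where $\rho$ is the forgetting factor of the loop from Lemma A.1. The restriction on $a$ thus says that the processor cools more slowly than the loop forgets. It does not involve $\kappa$.

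For a large integer $N$, let $\mathcal G_N$ be the directed graph whose vertices and edges are the allowed words of lengths $N$ and $N+1$. Each edge joins its prefix to its suffix. Its duration is the latency of its last job. Its cost is the cost of that job when the word is run from zero initial moments and zero temperature.

**Corollary 2.** *For $(a,s)$ and $\gamma$ as in Theorem 1:*

1. *The schedule $\gamma^\infty$ solves Problem 1 for every initial condition. The defects of any other solution have density zero.*
2. *For a fixed initial condition, there is $K_1$, independent of $T$, such that every minimizer of $J_T$ has at most $K_1$ defects. An exact finite-horizon optimum therefore lies among $O(T^{K_1})$ candidates.*
3. *For all large $N$, $\gamma$ is the unique simple cycle of $\mathcal G_N$ with the least ratio of cost to duration.*

**Remark 3.** The period of $\gamma$, the exponent $K_1$ and the required $N$ depend on the data, and we give no bounds for them. There is thus no conflict with the NP-hardness result of [1].

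**Remark 4.** The control model enters the proof only through Lemma A.1. The argument gives a unique periodic optimum for any stage cost $g\in\mathcal H_\rho$ in place of the control error and the penalties $r_p$.

The proof has three steps.

1. Exchanging the futures of two optimal sequences shows that the hotter past must be followed by the future that is less sensitive to heat.
2. Outside a small set of parameters this rule has no ties. It then orders the optimal sequences, and the shift acts on them as an exchange of intervals.
3. Unless that exchange is a single cycle, optimality imposes a nontrivial analytic equation on $(a,s)$. Too few such equations exist to cover a set of dimension greater than one.

## 4 Mode frequencies under linear penalties

For the original cost, genericity of the penalties fixes the proportions of the modes.

**Theorem 5.** *Let Assumption 1 hold and let $\kappa=0$. There is an open set of penalty vectors $r\in\mathbb R^D$, with complement of measure zero, on which all solutions of Problem 1 use each mode with the same limiting frequency. These frequencies are rational and locally constant in $r$.*

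Consequently the optimal number of jobs per unit time, which is the long-run attention of [1], is locally constant at almost every $r$. The same holds for the optimal CPU load.

## 5 Examples

### 5.1 Double integrator

The first example of [1] is a double integrator with position measurements, $\Delta_1=0.01$, $\Delta_2=0.1$ and $L_1=L_2=[-1.5\ \ {-3}]$. For $\Pi=\begin{bmatrix}3&1\\1&1\end{bmatrix}$, the matrices $\Pi-\Lambda_p^\top\Pi\Lambda_p$ are, to four decimals,
$$\begin{bmatrix}0.0302&0.0152\\0.0152&0.0397\end{bmatrix},\qquad \begin{bmatrix}0.3201&0.1699\\0.1699&0.3693\end{bmatrix}.$$
Both are positive definite, and two position samples determine the state. With $W_0=I$, Assumption 1 holds with no forbidden words. Our results then concern the optimum over all mode sequences.

### 5.2 No periodic optimum without the thermal term

Let $\kappa=0$, $n=1$, $A=0$ and $B=C=W_0=Q=1$. Take three modes with $\Delta_p=\Sigma_p=1$ and gains such that
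$$\Lambda_1=t\in(0,2/5],\qquad \Lambda_2=-1/2,\qquad \Lambda_3=2/5 .$$
Let $\mathcal S$ consist of all concatenations of the blocks $231$ and $321$. Assumption 1 holds. We claim that, for some $t$, no eventually periodic schedule is optimal, whatever the penalties.

In the steady state of the filter, Appendix A gives $M_{k+1}=\Lambda_{p_k}^2M_k+1$. The error cost of a job is $q_{p_k}M_k$ plus a constant, where $q_p=(1+\Lambda_p+\Lambda_p^2)/3$. The penalties add the same amount to both blocks.

Label the block $321$ by $\xi=1$ and the block $231$ by $\xi=0$. With $\lambda=0.04t^2$, a block maps $M$ to $\lambda M+1+1.16t^2+0.09t^2\xi$. Up to a constant it costs
$$(0.38+0.04q_1+0.18\xi)M+(0.09q_1-0.27)\xi .$$
Up to a constant, the mean cost per block is therefore the mean of
$$c_1\xi_0+c_2\,\xi_0\sum_{j\ge1}\lambda^{j-1}\xi_{-j}.$$
Here $c_2=0.0162t^2$, and $c_1$ is continuous in $t$ with limit $-0.06$ as $t\to0$.

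We now use the familiar balanced-word argument (compare [20]). Apply Lemma B.1, on all binary sequences, to this function minus its least mean. If $\xi,\xi'$ in the resulting set $\Omega$ agree on $[1,N]$, then (7) reads
$$\Big(\sum_{i\le0}\lambda^{-i}(\xi_i-\xi_i')\Big)\Big(\sum_{k>N}\lambda^{k}(\xi_k-\xi_k')\Big)\le0 .$$
Since $\lambda<1/2$, there is no word $w$ for which both $0w0$ and $1w1$ occur in $\Omega$. By [21, Proposition 2.1.3], the numbers of ones in equally long words of $\Omega$ differ by at most one. All optimal measures thus have the same density of ones. Limits of optimal measures are optimal, so this density is continuous in $t$.

As $t\to0$ the density tends to $1$. At $t=2/5$, modes 1 and 3 have the same dynamics, so the two constant label sequences have equal cost. The mean cost is then symmetric under $\xi\mapsto1-\xi$, and the density is $1/2$. At some intermediate $t$ it is irrational, which proves the claim.

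## 6 Conclusion

Within a uniformly stable and observable class of open-loop schedules, almost every slow exponential thermal penalty makes one cycle optimal, whatever the dimension of the plant. The cycle survives small errors in the nominal latencies and is the solution of a finite graph problem. Under linear penalties the optimal frequencies are generically rational, although the order of the modes can remain aperiodic. We have not settled whether genericity of the plant alone forces periodicity when $\kappa=0$.

## Appendix A. Second moments and cost

Let $A_p=e^{A\Delta_p}$ and $W_p=\int_0^{\Delta_p}e^{At}W_0e^{A^\top t}\mathrm dt\succ0$. Let $P_k$ be the covariance of $x(\tau_k)-\hat x_k$, and put $M_k=\mathbb E[\hat x_k\hat x_k^\top]$. With $p=p_k$, set
$$H_k=A_pP_kC^\top(CP_kC^\top+\Sigma_p)^{-1},\qquad \Phi_k=A_p-H_kC.$$
The innovation is independent of $\hat x_k$, so
$$\begin{aligned}P_{k+1}&=\Phi_kP_k\Phi_k^\top+H_k\Sigma_pH_k^\top+W_p,\\ M_{k+1}&=\Lambda_pM_k\Lambda_p^\top+H_k(CP_kC^\top+\Sigma_p)H_k^\top .\end{aligned} \tag{4}$$
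Unlike [1], we propagate the moments of the estimate, because the estimation error is uncorrelated with the estimate but not with the state.

During job $k$, $x(\tau_k+t)$ is the sum of three orthogonal terms: $\Lambda_p(t)\hat x_k$, $e^{At}(x(\tau_k)-\hat x_k)$ and new noise. The error cost of the job is therefore affine in $(M_k,P_k)$.

**Lemma A.1.** *Under Assumption 1, the moments $M_k,P_k$ are bounded uniformly over schedules. There are $\rho\in(0,1)$ and $g\in\mathcal H_\rho$ such that, for the schedule defined by any $\omega\in\mathcal S$,*
$$\Big|r_{\omega_k}+\mathbb E\int_{\tau_k}^{\tau_{k+1}}x^\top Qx\,\mathrm dt-g(\sigma^k\omega)\Big|\le K\rho^k .$$
*The constant $K$ is uniform for bounded initial moments. Both $K$ and $\rho$ can be chosen uniformly for nearby data.*

*Proof.* Least squares applied to the last $N_0$ measurements gives a predictor with uniformly bounded error. Hence $\alpha I\preceq P_k\preceq RI$ for $k\ge N_0$, where $0<\alpha<R$ are independent of the initial condition and $W_p\succeq\alpha I$. By (4),
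$$\Phi_kP_k\Phi_k^\top\preceq(1-\alpha/R)P_{k+1},\qquad\text{so}\qquad \|\Phi_{k-1}\cdots\Phi_{N_0}\|^2\le K(1-\alpha/R)^k .$$

Let $(M_k',P_k')$ be a second solution under the same schedule. The Kalman gain minimizes the error covariance, so $P'_{k+1}-P_{k+1}\preceq\Phi_k(P'_k-P_k)\Phi_k^\top$. Exchanging the two solutions gives $\|P'_k-P_k\|\le K(1-\alpha/R)^k$.

Allowed products of $j$ matrices $\Lambda_p$ have norm at most $K\beta^j$ for some $\beta<1$. The forcing term of $M_k$ is bounded and locally Lipschitz in $P_k$. Thus $M_k$ is bounded, and $\|M_k'-M_k\|\le K\rho^k$ for any $\rho\in(\max\{\beta^2,1-\alpha/R\},1)$.

Start (4) from zero at time $-N$ and let $N\to\infty$. The cost of job $0$ converges to a limit $g(\omega)$ with the stated properties. The conditions in Assumption 1 are open, and all the estimates are locally uniform in the data. ∎

For $\omega\in\mathcal S$ and $j\le k$, define
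$$\pi_{j,k}=\exp\Big(-a\sum_{i=j+1}^k\Delta_{\omega_i}\Big),\qquad z_k=\sum_{j\le k}\pi_{j,k}b_{\omega_j},\qquad v_k=\sum_{j>k}\pi_{k,j}e^{sz_j}.$$
Thus $z_k(\omega)$ is the bounded two-sided solution of the recursion in (1). The quantity $\kappa s\,v_k(\omega)$ is the derivative of the future thermal cost with respect to $z_k$.

Write $\theta=(a,s)$, $\Delta(\omega)=\Delta_{\omega_0}$ and $f_\theta=g+\kappa e^{sz_0}$. By Lemma A.1,
$$J_T\big((\omega_k)_{k\ge0}\big)=\sum_{k\ge0:\ \tau_k<T}f_\theta(\sigma^k\omega)+O(1), \tag{5}$$
uniformly in $\omega$ and $T$. Finally, put
$$J^*=\min_\nu\frac{\int f_\theta\,\mathrm d\nu}{\int\Delta\,\mathrm d\nu}, \tag{6}$$
where $\nu$ ranges over the invariant measures on $\mathcal S$.

## Appendix B. Storage functions and coincidences

**Lemma B.1.** *Let $\varphi\in\mathcal H_\eta$ satisfy $\min_\nu\int\varphi\,\mathrm d\nu=0$. There is $V\in\mathcal H_\eta$ with $\bar\varphi:=\varphi+V-V\circ\sigma^{-1}\ge0$. The minimizing measures are exactly those supported on the subshift*
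$$\Omega=\{\omega\in\mathcal S:\ \bar\varphi(\sigma^k\omega)=0\text{ for all }k\}.$$
*Suppose that $\omega,\omega'\in\Omega$ agree on $[1,N]$, with $N\ge m_0$. Let $\omega|\omega'$ follow $\omega$ up to time $N$ and $\omega'$ afterwards. Then*
$$\sum_{k>N}\Big[\varphi(\sigma^k(\omega|\omega'))-\varphi(\sigma^k\omega')+\varphi(\sigma^k(\omega'|\omega))-\varphi(\sigma^k\omega)\Big]\ge0. \tag{7}$$

*Proof.* The first part is standard [12]. Any allowed word can be closed into a periodic sequence by appending boundedly many symbols. Hence all sums $\sum_{k=1}^N\varphi(\sigma^k\omega)$ are bounded below by one constant. Let $V(\omega)$ be the infimum of these sums over $N\ge0$ and all continuations of $(\omega_k)_{k\le0}$. Pasts sharing their last $m_0$ symbols have the same continuations, so $V\in\mathcal H_\eta$. By construction $V\circ\sigma^{-1}\le\varphi+V$. Integration gives the statement on measures.

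The spliced sequences lie in $\mathcal S$. The partial sums in (7) are nonnegative when $\varphi$ is replaced by $\bar\varphi$. The terms in $V$ telescope, cancel at time $N$, and have differences tending to zero at infinity. ∎

Applied to $f_\theta-J^*\Delta$, this lemma and (5) show that $J^*$ is the value of Problem 1.

The next lemma says that a family of equations carrying little information can vanish only on a small set of parameters.

**Lemma B.2.** *Let $U\subset\mathbb R^2$ be open and connected, $E\subset U$ and $0<\eta<1$. To each $\theta\in E$ assign a random real-analytic function $F$ on $U$ and finite-valued random variables $Y_1,Y_2,\dots$. Assume:*

- *(a) With positive probability, $F(\theta)=0$ and $F\not\equiv0$.*
- *(b) For each derivative $\partial^\alpha$ and compact box $\mathcal B\subset U$ there is $K$ such that, for large $N$, any two realizations with the same $Y_N$ satisfy $\sup_{\mathcal B}|\partial^\alpha(F-F')|\le K\eta^N$. The two may belong to different points of $E$.*
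- *(c) For every $\delta>0$, $E$ is a countable union of sets $E'$ such that $\mathsf I(\theta;Y_N)\le\delta N+K_{E'}$ for large $N$, whenever $\theta$ is uniform on a finite subset of $E'$.*

*Then $\dim E\le1$.*

*Proof.* If $F(\theta)=0$ and $F\not\equiv0$, then $\partial^\alpha F(\theta)=0\neq\partial_i\partial^\alpha F(\theta)$ for some $\alpha,i$. So for each $\theta\in E$ there are $\alpha,i$, a rational box $\mathcal B\ni\theta$ and a rational $c>0$ such that the event
$$\partial^\alpha F(\theta)=0,\qquad |\partial_i\partial^\alpha F|\ge c\ \text{ and }\ \|\nabla\partial^\alpha F\|\le1/c\ \text{ on }\mathcal B \tag{8}$$
has probability at least $c$. There are countably many choices, so we may assume that they are the same throughout $E$.

Fix $\delta$ and $E'$ as in (c). Put $\varepsilon=\eta^N$, and let $\theta$ be uniform on an $\varepsilon$-separated set $S\subset E'$. For each value $y$ of $Y_N$ compatible with (8), choose a realization $F_y$ with that value satisfying (8).

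By (b), on the event (8) the point $\theta$ lies in $\{|\partial^\alpha F_{Y_N}|\le K\varepsilon\}\cap\mathcal B$. The derivative bounds show that the $\varepsilon$-neighborhood of this set in $\mathcal B$ has area $O(\varepsilon)$. The set therefore contains at most $K/\varepsilon$ points of $S$.

Thus $Y_N$ determines a list of at most $K/\varepsilon$ points that contains $\theta$ with probability at least $c$. If $|S|\ge K/\varepsilon$, Fano's inequality gives
$$\mathsf I(\theta;Y_N)\ge c\log(|S|\varepsilon/K)-\log2 .$$
Hence $|S|\le K\eta^{-N}e^{\delta N/c}$, and $\dim E'\le1+\delta/(c\log(1/\eta))$. The same bound holds for $E$. Let $\delta\to0$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

Put $a_0=\log(1/\rho)/\max_p\Delta_p$. It suffices to treat $\theta\in(\underline a,a_0)\times(0,\infty)$ for an arbitrary $\underline a\in(0,a_0)$. Set
$$U=(\underline a,\infty)\times\mathbb R,\qquad \eta_0=e^{-\underline a\min_p\Delta_p}>\rho,\qquad \eta\in(\eta_0,1).$$

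As functions of $\theta$, the quantities $z_0,v_0,f_\theta$ extend holomorphically to $\operatorname{Re}a>\underline a$, $s\in\mathbb C$. Changing $\omega$ outside $(-N,N]$ changes them by $O(\eta_0^N)$, locally uniformly. By Cauchy's estimates the same holds for every derivative in $\theta$.

For each $\theta$, let $\Omega_\theta$ be given by Lemma B.1 for $\varphi=f_\theta-J^*\Delta$. We need four lemmas.

**Lemma C.1.** *For each $\theta$ there are numbers $\varepsilon_N\to0$ such that any $\omega,\omega'\in\Omega_\theta$ agreeing on $[1,N]$ satisfy*
$$\big(z_0(\omega)-z_0(\omega')\big)\big(v_N(\omega)-v_N(\omega')\big)\le\varepsilon_N. \tag{9}$$

*Proof.* In (7), the terms in $\Delta$ cancel and the terms in $g$ sum to $O(\rho^N)$. Put $\zeta=z_0(\omega)-z_0(\omega')$. For $k>N$,
$$z_k(\omega|\omega')-z_k(\omega')=\pi_{0,k}(\omega')\zeta,\qquad z_k(\omega'|\omega)-z_k(\omega)=-\pi_{0,k}(\omega)\zeta .$$
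Expanding the exponentials turns (7) into
$$\kappa s\,\pi_{0,N}\,\zeta\,\big(v_N(\omega')-v_N(\omega)\big)+O(\pi_{0,N}^2+\rho^N)\ge0 .$$
Divide by $\kappa s\,\pi_{0,N}$. Both $\pi_{0,N}$ and $\rho^N/\pi_{0,N}$ tend to zero uniformly, because $0<a<a_0$. ∎

A *fork* is a pair in $\Omega_\theta$ that agrees on $(-\infty,0]$ and differs at $1$. A *merge* is a pair that agrees on $[1,\infty)$ and differs at $0$. Call $\theta$ *regular* if $v_0$ separates every fork and $z_0$ separates every merge.

**Lemma C.2.** *The non-regular parameters form a set of dimension at most one.*

*Proof.* Associate with a fork the function $F=v_0(\omega)-v_0(\omega')$ on $U$, and with a merge the function $F=z_0(\omega)-z_0(\omega')$. As $a\to\infty$,
$$z_0(\omega)\to b_{\omega_0},\qquad v_0(\omega)=e^{-a\Delta_{\omega_1}}\big(e^{sb_{\omega_1}}+o(1)\big).$$
By Assumption 2, $F\not\equiv0$ in both cases. Let $Y_N$ record both sequences on $(-N,N]$. Condition (b) of Lemma B.2 then holds, with forks and merges treated separately.

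*Case 1: $\Omega_\theta$ has zero topological entropy.* For non-regular $\theta$, choose a fork or merge with $F(\theta)=0$. Given $\delta>0$, choose $\ell$ such that $\Omega_\theta$ has at most $e^{\delta\ell}$ words of length $\ell$. Group the parameters by $\ell$ and this set of words. Within a group, $Y_N$ takes at most $e^{4\delta N+2\delta\ell}$ values. This gives (c), and Lemma B.2 applies.

*Case 2: $\Omega_\theta$ has positive topological entropy.* By the variational principle [19], it carries an ergodic measure $\mu_\theta$ with $h(\mu_\theta)>0$. Consider two couplings of $\mu_\theta$ with itself:

- In the first, $\omega,\omega'$ share $(-\infty,0]$ and are conditionally independent given this half.
- In the second, they share $[1,\infty)$ and are conditionally independent given this half.

Since the entropy is positive, these produce a fork and a merge, respectively, with positive probability.

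We claim that $v_0(\omega)=v_0(\omega')$ almost surely in the first coupling, or $z_0(\omega)=z_0(\omega')$ almost surely in the second. Otherwise, by symmetry of the couplings, there is $c>0$ for which both of the following closed sets have positive measure:
$$\begin{aligned}
\mathcal U&=\{\xi\in\Omega_\theta:\ z_0(\xi)-z_0(\omega')\ge c\ \text{ for some }\omega'\in\Omega_\theta\text{ equal to }\xi\text{ on }[1,\infty)\},\\
\mathcal V&=\{\xi\in\Omega_\theta:\ v_0(\omega)-v_0(\xi)\ge c\ \text{ for some }\omega\in\Omega_\theta\text{ equal to }\xi\text{ on }(-\infty,0]\}.
\end{aligned}$$
By ergodicity there is $\xi\in\mathcal U\cap\sigma^{-N}\mathcal V$ for arbitrarily large $N$. Take $\omega'$ as in $\mathcal U$, and take $\omega$ equal to $\xi$ on $(-\infty,N]$ with $v_N(\omega)-v_N(\xi)\ge c$. These two sequences agree on $[1,N]$, and $v_N(\omega')-v_N(\xi)=o(1)$. The left side of (9) is at least $c^2-o(1)$, a contradiction.

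For each $\theta$, use a coupling for which the claim holds. This gives (a).

To check (c), choose a rational $h_0$ with $h_0<h(\mu_\theta)<h_0+\delta$. Next choose $\ell$ and a rational box, containing the $\ell$-word distribution of $\mu_\theta$, in which every distribution has entropy below $\ell(h_0+2\delta)$. Group the parameters by these countably many choices.

Let $\theta$ be random within a group, and let $\bar\mu$ be the average of the $\mu_\theta$. The $\ell$-word distribution of $\bar\mu$ lies in the same box. The variable $Y_N$ consists of three blocks of length $N$, one of them shared. Hence
$$\mathsf H(Y_N)\le3\,\mathsf H_N(\bar\mu)\le3(N+\ell)(h_0+2\delta).$$
Given $\theta$, the shared block has entropy at least $Nh(\mu_\theta)$. Given also the entire shared half, the other two blocks are independent, each with entropy $Nh(\mu_\theta)$. So $\mathsf H(Y_N\mid\theta)\ge3Nh_0$, and $\mathsf I(\theta;Y_N)\le6\delta N+K$. By Lemma B.2, all parameters in Case 2 form a set of dimension at most one. ∎

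The *extension graph* of a word $w$ in a subshift is bipartite. It has a left vertex for each occurring word $pw$, a right vertex for each occurring word $wq$, and an edge between them when $pwq$ occurs.

**Lemma C.3.** *If $\theta$ is regular, then $\Omega_\theta$ is the image, under a bijective letter-to-letter map, of a subshift over a finite alphabet in which every nonempty word has an acyclic extension graph.*

*Proof.* By regularity and compactness there are $c>0$ and $N_1\ge1$ with the following property. If $\omega,\omega'\in\Omega_\theta$ agree on $[1,N]$ with $N\ge N_1$, then
$$\omega_0\ne\omega_0'\ \Rightarrow\ |z_0(\omega)-z_0(\omega')|\ge c,\qquad \omega_{N+1}\ne\omega'_{N+1}\ \Rightarrow\ |v_N(\omega)-v_N(\omega')|\ge c .$$
Increase $N_1$ so that $\varepsilon_N<c^2$ for $N\ge N_1$. When both premises hold, (9) forces the two differences to have opposite signs.

*An order.* Split $\Omega_\theta$ into *cells* according to the symbols on $[1,N_1]$. Order each cell lexicographically by $(z_0,-v_0)$, and denote this order by $\prec$. For distinct $\omega,\omega'$ in one cell, let $(i,j]\supseteq[1,N_1]$ be their maximal interval of agreement.

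- If $i$ is finite, then $z_0(\omega)-z_0(\omega')=\pi_{i,0}\,(z_i(\omega)-z_i(\omega'))\neq0$.
- If $i=-\infty$, then $j$ is finite, the values of $z_0$ agree, and $v_0(\omega)-v_0(\omega')=\pi_{0,j}\,(v_j(\omega)-v_j(\omega'))\neq0$.

The order is therefore total. If $i$ is finite, $\omega\prec\omega'$ means $z_0(\omega)<z_0(\omega')$. If $j$ is finite, it is equivalent to $v_j(\omega)>v_j(\omega')$, by the sign relation above.

Each criterion persists under small perturbations of the pair, so $\prec$ is an open relation. The order topology of a cell is Hausdorff and coarser than its compact topology, so the two coincide. It follows that every clopen subset of a cell is a finite disjoint union of clopen intervals, namely its maximal order-convex subsets.

*An exchange of intervals.* For cells $\mathcal C,\mathcal C'$, the shift is increasing on $\mathcal C\cap\sigma^{-1}\mathcal C'$. This follows from
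$$z_1=\pi_{0,1}z_0+b_{\omega_1},\qquad v_0=\pi_{0,1}(e^{sz_1}+v_1).$$
Split this set into clopen intervals of $\mathcal C$, split its image into clopen intervals of $\mathcal C'$, and take the common refinement. We obtain a finite clopen partition of $\Omega_\theta$ into intervals, each of which $\sigma$ maps increasingly onto an interval.

Label time $k$ by the piece containing $\sigma^{k-1}\omega$. This label determines $\omega_k$, so the label sequences form a subshift that maps bijectively onto $\Omega_\theta$.

By induction on its length, a nonempty label word $w$ defines an interval. Its right extensions partition that interval into subintervals. So do its left extensions, since the images of the pieces are intervals. The extension graph is the intersection graph of these two partitions.

Suppose this graph had a cycle, and let $I\cap I'$ be the lowest intersection on it. Both $I\setminus I'$ and $I'\setminus I$ would contain a point above $I\cap I'$. By convexity the lower of these two points would lie in both intervals, a contradiction. ∎

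**Lemma C.4.** *The regular parameters for which $\Omega_\theta$ is not a single periodic orbit form a set of dimension at most one.*

*Proof.* Let $\mathcal L_N$ be the set of label words of length $N$ from Lemma C.3. For $N\ge2$, let $\mathcal Z_N$ be the space of functions $Z:\mathcal L_N\to\mathbb R$ with
$$\sum_pZ(pw)=\sum_qZ(wq)\qquad(w\in\mathcal L_{N-1}). \tag{10}$$
This is the cycle space of the graph with vertices $\mathcal L_{N-1}$ and edges $\mathcal L_N$. Hence
$$\dim\mathcal Z_N=|\mathcal L_N|-|\mathcal L_{N-1}|+(\text{number of components}). \tag{11}$$

Taking the common value in (10) defines a linear map $\mathcal Z_{N+1}\to\mathcal Z_N$. For an element of its kernel, the weights $Z(pwq)$ sum to zero at each vertex of the extension graph of $w$. That graph is acyclic, so removing leaves shows that they vanish.

The maps are thus injective, and from some index $N_2$ on they are isomorphisms between spaces of a fixed dimension $d\ge1$. Every vertex has an incoming and an outgoing edge. If $d=1$, then by (11) the graph is one directed cycle, and $\Omega_\theta$ is one periodic orbit. We may therefore assume $d\ge2$.

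Group the parameters by the label alphabet, its map to the modes, $N_2$ and $\mathcal L_{N_2}$. There are countably many groups. We work in one, and all constants below are uniform on it. Fix a nonzero $Z\in\mathcal Z_{N_2}$ with $\sum_wZ(w)\Delta_w=0$, where $\Delta_w$ is the latency of the last symbol of $w$. For each $\theta$, extend $Z$ to all longer words through the isomorphisms.

*Growth of $Z$.* By (11), $|\mathcal L_N|\le KN$. The space $\mathcal Z_N$ has a basis of fundamental cycles, with entries in $\{0,\pm1\}$. Their images in $\mathcal Z_{N_2}$ are $d$ independent integer vectors of size $O(N)$. Cramer's rule, applied to a nonzero integer minor, gives
$$\sum_{w\in\mathcal L_N}|Z(w)|\le KN^d. \tag{12}$$

*An equation for $\theta$.* For $w\in\mathcal L_N$, choose $\omega^w\in\Omega_\theta$ with labels $w$ on $(-N,0]$. For $\varphi\in\mathcal H_{\eta_0}$, put
$$Z(\varphi)=\lim_{N\to\infty}\sum_{w\in\mathcal L_N}Z(w)\varphi(\omega^w). \tag{13}$$
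By (10) and (12), the limit exists, is independent of the choices, and differs from the $N$th sum by at most $K\eta^N\|\varphi\|_{\eta_0}$. Moreover $Z(\varphi\circ\sigma^{-1})=Z(\varphi)$ by (10), and $Z(\Delta)=0$.

Define $F(\theta')=Z(f_{\theta'})$ for $\theta'\in U$. It is analytic, as a locally uniform limit of holomorphic functions. On $\Omega_\theta$ we have $f_\theta=J^*\Delta-V+V\circ\sigma^{-1}$, so $F(\theta)=0$.

*The equation is nontrivial.* Suppose $F\equiv0$. Differentiating in $s$ at $s=0$ gives $Z(z_0^j)=0$ for all $j\ge1$ and all $a>\underline a$.

Put $R=2\max_pb_p$. Take $a$ so large that the maps $t\mapsto e^{-a\Delta_p}t+b_p$ send $[0,R]$ into disjoint subintervals of $(0,R]$. Every function of finitely many past modes then equals $\psi(z_0)$ for some $\psi\in C^1[0,R]$ with $\psi(0)=0$. Polynomials vanishing at $0$ are $C^1$-dense among such functions, and $\|\psi(z_0)\|_{\eta_0}\le K\|\psi\|_{C^1}$. So $Z$ annihilates every function of finitely many past modes.

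The pieces in Lemma C.3 are clopen. After a shift, the indicator of any label word is therefore such a function. Thus $Z(w)=0$ for all $w$, a contradiction. This proves (a) of Lemma B.2.

*Counting the equations.* Let $Y_N=\mathcal L_N$. For $N\ge N_2$, this set determines the values of $Z$ on it. The error bound for (13) then gives (b).

At each vertex of the graph, pair one incoming edge with one outgoing edge. This splits the edges into $|\mathcal L_N|-|\mathcal L_{N-1}|<d$ open trails and some closed trails. The closed trails are independent in $\mathcal Z_N$, so there are at most $d$ of them. Hence $\mathcal L_N$ is the set of length-$N$ subwords of at most $2d$ words, each of length at most $KN$.

Now also fix $\ell$ and $\mathcal L_\ell$. For $N\ge\ell$, all length-$\ell$ subwords of these words lie in $\mathcal L_\ell$, which has at most $K\ell$ elements. The number of possible values of $Y_N$ is at most
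$$\big(KN\,(K\ell)^{KN/\ell+1}\big)^{2d}.$$
For $\ell$ large, its logarithm is at most $\delta N$ plus a constant. This gives (c), and Lemma B.2 completes the proof. ∎

We can now prove Theorem 1. Let $\chi_\gamma$ be the indicator of a defect at time $0$. Say that $\varphi$ is *locked on* $\gamma$ if it sums to zero over the orbit of $\gamma^\infty$ and, for some $c>0$,
$$\int\varphi\,\mathrm d\nu\ge c\int\chi_\gamma\,\mathrm d\nu\qquad\text{for all invariant }\nu. \tag{14}$$

*Locking holds outside a small set.* By Lemmas C.2 and C.4, outside a set of dimension at most one, $\Omega_\theta$ is the orbit of a cycle $\gamma$. Put $\varphi=f_\theta-J^*\Delta$. The compact set $\{\chi_\gamma=1\}$ misses $\Omega_\theta$, so $\sum_{|k|\le N}\bar\varphi\circ\sigma^k\ge c\chi_\gamma$ for some $N$ and $c$. Integration gives (14).

*Locking implies (3).* Apply Lemma B.1 to $\varphi-c\chi_\gamma$ and sum along a schedule. By (5),
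$$J_T(p)\ge J^*T+c\,\mathrm{def}_T(p)-K,\qquad J_T(\gamma^\infty)=J^*T+O(1).$$

*Locking is an open condition.* Let $\psi\in\mathcal H_\eta$ sum to zero over the orbit of $\gamma^\infty$. The last $m$ symbols identify a point of this orbit. So there is a function $u$ of those symbols, with $|u|\le m\|\psi\|_\eta$, such that $\psi-u+u\circ\sigma^{-1}$ vanishes on the orbit.

A sequence with no defects on $(-j,0]$ agrees there with a point of the orbit. Hence
$$|\psi-u+u\circ\sigma^{-1}|\le K\|\psi\|_\eta\sum_{j\ge0}\eta^j\,\chi_\gamma\circ\sigma^{-j},$$
and so
$$\Big|\int\psi\,\mathrm d\nu\Big|\le K\|\psi\|_\eta\int\chi_\gamma\,\mathrm d\nu .$$
Thus $\varphi+\psi$ is locked on $\gamma$ when $\|\psi\|_\eta$ is small. This holds for any $\eta<1$.

Let $f^{(N)}$ be the edge cost of $\mathcal G_N$. By Lemma A.1, $\sup|f_\theta-f^{(N)}|$ decays exponentially in $N$, uniformly for nearby data. For $\eta$ close enough to $1$, it follows that
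$$\|f_\theta-f^{(N)}\|_\eta\to0, \tag{15}$$
again uniformly. Each $f^{(N)}$ depends continuously on the data, so $f_\theta$ does too, in $\mathcal H_\eta$.

For perturbed data $f',\Delta'$, let $J'$ be the ratio of cost to duration of $\gamma$. Then $f'-J'\Delta'$ is close to $\varphi$ and sums to zero over the orbit, so it is locked on $\gamma$. In particular, $J'$ is the new optimal value.

Let $E$ be the set of parameters at which $f_\theta-J^*\Delta$ is locked on no cycle. It is relatively closed and has dimension at most one. ∎

### C.2 Proof of Corollary 2

Item 1 follows on dividing (3) by $T$.

For item 2, a minimizer of $J_T$ has at most $K/c$ defects by (3). Away from defects, $p_k=p_{k-m}$. The minimizer is thus determined by its first $m$ modes, the positions of its defects and the modes used there.

For item 3, apply the openness of locking to (15). An invariant measure with no defects is supported on the orbit of $\gamma^\infty$, so every other cycle has a strictly larger ratio. ∎

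### C.3 Proof of Theorem 5

For an invariant measure $\nu$, let $\alpha(\nu)$ be its vector of mode frequencies, and put $\beta(\nu)=\alpha(\nu)/\int\Delta\,\mathrm d\nu$. The ratio in (6) is affine in $r$ with gradient $\beta(\nu)$. So $J^*(r)$ is concave and Lipschitz.

By Alexandrov's theorem, a concave function has a second-order expansion almost everywhere. Fix such a point $r$, with gradient $\beta^*$. Then
$$J^*(r+t)\ge J^*(r)+\beta^*\!\cdot t-K|t|^2\qquad(t\in\mathbb R^D).$$
If the ratio of $\nu$ exceeds $J^*(r)$ by $e(\nu)$, then also $J^*(r+t)\le J^*(r)+e(\nu)+\beta(\nu)\cdot t$. Optimizing over $t$ gives $|\beta(\nu)-\beta^*|^2\le4Ke(\nu)$. Since $\alpha=\beta/\sum_p\beta_p$, there is a vector $\alpha^*$ with
$$|\alpha(\nu)-\alpha^*|\le K\sqrt{e(\nu)}\qquad\text{for all }\nu. \tag{16}$$

Suppose that a component $\alpha_p^*$ is irrational. Let $\Omega$ be given by Lemma B.1 for $\varphi=g-J^*\Delta$, and let $\mu$ be an invariant measure on it. By (16), $\alpha(\mu)=\alpha^*$.

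Consider the graph whose vertices and edges are the words of $\Omega$ of lengths $N$ and $N+1$. Give an edge the weight $1-\alpha_p^*$ if it ends in $p$, and $-\alpha_p^*$ otherwise. For large $N$, a directed cycle defines a periodic element of $\mathcal S$ along which $\bar\varphi\le K\rho^N$. By (16), its mean weight is at most $K\rho^{N/2}$. Every nonnegative circulation is a nonnegative combination of directed cycles, so it satisfies
$$\text{total weight}\ \le\ K\rho^{N/2}\times\text{total mass}. \tag{17}$$

Let $q$ be a large continued-fraction denominator of $\alpha_p^*$. For $0<j<q$, the distance from $j\alpha_p^*$ to the integers is at least $1/(2q)$. Put $N=\lceil6\log q/\log(1/\rho)\rceil$, so that $\rho^{N/2}\le q^{-3}$.

Draw $\omega$ from $\mu$ and, independently, $G$ uniformly from $\{N,\dots,q-1\}$. These define a path of $G$ edges from $w_-=\omega_1\cdots\omega_N$ to $w_+=\omega_{G+1}\cdots\omega_{G+N}$. Its weight $S$ has mean zero. Since $w_-$ lies in the past of $w_+$,
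$$\mathsf I(G;w_-,w_+)\le2\mathsf H_N(\mu)-\big(\mathsf H_N(\mu)+Nh(\mu)\big)=o(N)=o(\log q).$$

Draw a conditionally independent copy of the path given its endpoints, with length $G'$ and weight $S'$. By Fano's inequality, $\mathbb P(G=G')\to0$ as $q\to\infty$. When $G\neq G'$, we have $|S-S'|\ge1/(2q)$.

Keep the heavier of the two paths. Its endpoints have the same distribution, so its expected edge counts form a circulation of mass less than $q$. For large $q$, the weight of this circulation is
$$\mathbb E\max(S,S')=\tfrac12\mathbb E|S-S'|\ge\frac1{8q}.$$
But (17) bounds it by $Kq^{-2}$, a contradiction. Hence $\alpha^*$ is rational.

Outside a null set, the gradient $\beta^*=\alpha^*/\sum_p\alpha_p^*\Delta_p$ therefore takes only countably many values. For each value, the set of $r$ at which it is a supergradient is convex, so its boundary is null. The interiors of these sets form an open set of full measure.

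On each interior $J^*$ is affine, and all minimizing measures have the same rational frequency vector. By (5), every limit of the empirical measures of a solution of Problem 1 is minimizing. Its frequencies therefore converge to that vector. ∎

## References

[1] R. Aldana-López, R. Aragüés, C. Sagüés. Latency vs precision: stability preserving perception scheduling. *Automatica* 155 (2023), 111123.

[2] L. Zhao, W. Zhang, J. Hu, A. Abate, C. J. Tomlin. On the optimal solutions of the infinite-horizon linear sensor scheduling problem. *IEEE Trans. Automat. Control* 59 (2014).

[3] X. Bressaud, A. Quas. Rate of approximation of minimizing measures. *Nonlinearity* 20 (2007).

[4] C. R. Dance, T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.* 20 (2019).

[5] D. J. Antunes, J. P. Hespanha. Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control. arXiv:2310.17031.

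[6] B. R. Hunt, E. Ott. Optimal periodic orbits of chaotic systems. *Phys. Rev. Lett.* 76 (1996).

[7] G. Contreras. Ground states are generically a periodic orbit. *Invent. Math.* 205 (2016).

[8] W. Huang, O. Jenkinson, L. Xu, Y. Zhang. Typical periodic optimization for dynamical systems: symbolic dynamics. arXiv:2603.07224.

[9] R. Gao, W. Shen, R. Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.

[10] Z. Hao, I. Koval, Z. Li. Prevalence of the periodicity of maximizing measures. arXiv:2611.34744.

[11] P. Bak, R. Bruinsma. One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49 (1982).

[12] O. Jenkinson. Ergodic optimization in dynamical systems. *Ergodic Theory Dynam. Systems* 39 (2019).

[13] S. Aubry, P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8 (1983).

[14] J. Bochi, M. Rams. The entropy of Lyapunov-optimizing measures of some matrix cocycles. *J. Mod. Dyn.* 10 (2016).

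[15] R. Gao, W. Shen. Low complexity of optimizing measures over an expanding circle map. Preprint, 2022.

[16] V. Berthé et al. Acyclic, connected and tree sets. *Monatsh. Math.* 176 (2015).

[17] S. Marmi, P. Moussa, J.-C. Yoccoz. The cohomological equation for Roth-type interval exchange maps. *J. Amer. Math. Soc.* 18 (2005).

[18] J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

[19] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

[20] T. Bousch, J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15 (2002).

[21] M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.
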